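# On the Complexity of Stochastic Hypergradient Estimation over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bilevel optimization with identically distributed data, each participant can approximate the inverse Hessian by its own stochastic Neumann series. This takes about $\kappa\ell/2$ Hessian samples, where $\kappa$ is the condition number and $\ell$ is the logarithm of the inverse relative accuracy. We ask how much shorter the series can be if neighbors exchange vectors during its $R$ rounds. On every connected network we determine the answer up to logarithmic factors, and it does not involve the spectral gap. On large regular networks, the finer behavior is governed by the logarithm $\Lambda$ of the number of $R$-round walks. In an explicit asymptotic regime, the optimal number of samples per participant is $(1+o(1))\kappa\ell^2/(16\Lambda)$. The lower bound holds for all randomized algorithms with unrestricted messages.

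## 1 Introduction

A bilevel problem minimizes $f(x,y^*(x))$, where $y^*(x)$ minimizes a strongly convex function $g(x,\cdot)$. Its hypergradient is approximated by
$$\nabla_x f-\nabla^2_{xy}g\;v^*,\qquad v^*=H^{-1}b,\quad H=\nabla^2_{yy}g(x,y),\quad b=\nabla_y f(x,y).\tag{1}$$
The expensive part is $v^*$, because $H$ is available only through products with sampled Hessians.

Gao, Gu and Thai (2023) proposed the algorithms MDBO and VRDBO for $K$ participants with i.i.d. data. They raised the question of whether second-order information should be communicated, and kept it local. Each participant runs the Neumann estimator of Ghadimi and Wang (2018). A series of length $N$ then contributes a term of order $\kappa^2(1-1/\kappa)^{2N}$ to all three of their theorems. Neither more participants nor a better network reduces this term.

With exact Hessians, Chebyshev acceleration would shorten the series by a factor of order $\sqrt\kappa$. With sampled Hessians, acceleration amplifies the noise, while gossip reduces it. This suggests the following question.

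*If neighbors may communicate while the series is being summed, how short can it be, and which property of the network decides this?*

Let $N^*$ be the optimal number of Hessian samples per participant for mean-square error $\epsilon$ in $R$ rounds, and let $\ell=\ln(\kappa^2/\epsilon)$. The contributions are as follows.

- On every connected network, $N^*=\tilde\Theta\big(R+\sqrt\kappa+\kappa/R+\kappa^3/(K\epsilon)\big)$. Up to logarithms, a ring is as good as a complete graph.
- On every network, $N^*=\Omega(\kappa\ell^2/\Lambda)$, where $e^\Lambda$ counts walks. For large networks we obtain matching bounds up to constants on three-dimensional tori, on bounded-degree expanders, and on all connected regular graphs of degree at least $\ln^3(eR)$.
- For large regular networks in the regime of Corollary 3, we determine $N^*$ up to a factor $1+o(1)$. An optimal algorithm uses a random complex step size and gossips two vectors per round.

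## 2 Related Works

Several decentralized bilevel methods communicate second-order information in order to handle heterogeneous data. Chen et al. (2022) and Yang et al. (2022) exchange matrices. Chen et al. (2023) and Zhang et al. (2023) exchange estimates of $v^*$. Their analyses rely on a spectral gap. Here the data are identically distributed, and communication serves to accelerate the computation.

Without communication, Bullins et al. (2021) analyze one-shot averaging with stochastic Hessian-vector products and obtain an unaccelerated rate. For quadratics with uniformly bounded gradient noise, one round already gives acceleration (Woodworth et al., 2020). Hessian noise is multiplicative and obstructs acceleration (Jain et al., 2018), although large minibatches restore it (Woodworth and Srebro, 2021). With a central server, Yuan and Ma (2020) trade acceleration against local stability. Woodworth et al. (2021) give minimax rates up to logarithms, using non-quadratic instances, and Novoselov et al. (2026) study federated minimax rates under interpolation.

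The closest work on topology is by Vogels et al. (2022). They show that an effective number of neighbors, rather than the spectral gap, governs the admissible step size of decentralized SGD. The quantity $\mathcal G$ in Theorem 1 plays a related role for momentum.

The proofs use several earlier ideas.

- Adams et al. (2018) estimate Chebyshev polynomials from matrix samples and observe that the variance explodes. Vinayak et al. (2019) bound Bernstein coefficients of Chebyshev polynomials and find the scale $\sqrt{N\ln K}$ in a scalar estimation problem. Lemma 3 sharpens the exponent in their bound and applies it to noncommuting matrices.
- Lemma 1 is a matrix form of the second-moment calculation for directed polymers (Bolthausen, 1989). Lemma 2 is a variant of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998).
- The lower bound uses the oracle graphs of Woodworth et al. (2018) and the argument of Bhattacharyya (1946). Lemma 4 is related to the Gaussian masking of Simchowitz et al. (2018) and the Krylov reduction of Chewi et al. (2023).

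## 3 Preliminaries

**Stochastic Hypergradient.** Fix $(x,y)$, and rescale so that the smoothness constant of $g$ is one. The spectral condition below is the one in Assumption 5 of Gao et al. (2023).

**Assumption 1.** All participants know $b$, with $\|b\|\le1$. They draw i.i.d. symmetric matrices $H_\zeta$ with mean $H$ and $\kappa^{-1}I\preceq H_\zeta\preceq I$.

Every such instance arises from a bilevel problem. For $g=\frac12y^\top H_\zeta y-x^\top y$ and $f=b^\top y$, the hypergradient equals $v^*$.

**Communication Model.** The participants are the vertices of an undirected graph. In each of $R$ rounds, every participant makes $J$ successive calls, so it makes $N=RJ$ in total. A call draws a fresh $H_\zeta$ and returns its products with a batch of $q$ chosen vectors. The number $q$ is arbitrary but may not depend on the dimension. Between rounds, neighbors exchange arbitrary messages.

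Our algorithms output the network average $\hat v$ of local vectors. This is the relevant quantity in MDBO and VRDBO, where gradient tracking moves the average iterate along the average estimator. The lower bound lets $\hat v$ be any function of all responses.

Let $\mathcal E$ be the minimax value of $\mathbb E\|\hat v-v^*\|^2$ over instances of all dimensions. Let $N^*$ be the least multiple $N$ of $R$ for which error $\epsilon$ is attainable. Throughout, $K\ge2$, $\kappa\ge4$, $\epsilon\le0.01$ and $R\le e^\ell$.

**Assumption 2.** The gossip matrix $W$ is symmetric and nonnegative, has unit row sums, and is supported on the edges and the diagonal.

**Notations.** A *walk* is a sequence $(k_1,\dots,k_R)$ of participants in which consecutive entries are equal or adjacent. Define
$$\Lambda=\ln(\text{number of walks}),\qquad \mathcal G=\sum_{r=1}^R\max_k\,(W^{2r})_{kk}.$$
In a regular network, $D$ denotes the degree plus one, so $\Lambda=\ln K+(R-1)\ln D$.

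Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Put
$$\rho=e^{-s}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad h(z)=\frac{\kappa+1-(\kappa-1)z}{2\kappa}.$$
Write $H_\zeta=h(S_\zeta)$ and $H=h(S)$, so that $\|S_\zeta\|\le1$. We use the classical identities
$$\frac1{h(z)}=\frac{\sqrt\kappa(1-\rho^2)}{1-2\rho z+\rho^2}=\sqrt\kappa\Big(1+2\sum_{j\ge1}\rho^jT_j(z)\Big),\tag{2}$$
$$(1-2\beta z+\beta^2)\sum_{t=0}^n\beta^tU_t(z)=1-\beta^{n+1}\big(U_{n+1}(z)-\beta U_n(z)\big).\tag{3}$$

Finally, let $\psi(a)=(1+a)\ln(1+a)+(1-a)\ln(1-a)$, and define the *effective degree*
$$M(N,\Lambda)=\max\{m\in[0,N]:N\psi(m/N)\le\Lambda\}.$$
The ratio $\psi(a)/a^2$ increases from $1$ to $2\ln2$ on $(0,1]$. Hence
$$\min\{N,\sqrt{N\Lambda/2}\}\le M\le\min\{N,\sqrt{N\Lambda}\}.\tag{4}$$
Moreover, $M/\sqrt{N\Lambda}$ is a nonincreasing function of $\Lambda/N$ with limit $1$ at zero.

## 4 Decentralized Hypergradient Estimation Algorithms

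Both algorithms sum a Neumann series with heavy-ball momentum (Polyak, 1964):
$$p_{t+1}=2\beta\,\hat Y_t\,p_t-\beta^2p_{t-1},\qquad p_{-1}=0.\tag{5}$$
Each participant runs (5) with its own independent random matrices $\hat Y_t$, and accumulates the vectors $p_0,p_1,\dots$ as it computes them. Between rounds, it replaces its pair $(p_t,p_{t-1})$ by the $W$-weighted average of the pairs in its neighborhood. The output $\hat v$ is the average of the accumulated sums.

**Momentum-based Estimator.** The first algorithm uses one product per sample.

> **Algorithm 1.** Input: $\gamma\in(0,1]$.
> 1. Set $\beta=1-\frac12\sqrt{\gamma/\kappa}$ and $p_0=\gamma b$.
> 2. In each round, take $J$ steps of (5) with $2\beta\hat Y_t=(1+\beta^2)I-\gamma H_\zeta$.

**Chebyshev-based Estimator.** The second algorithm spends a whole round on one step. Write a real polynomial $Q$ of degree at most $J$ in Bernstein form,
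$$Q(z)=\sum_{k=0}^Ja_k\binom Jk\Big(\frac{1+z}2\Big)^k\Big(\frac{1-z}2\Big)^{J-k}.$$
With $\tau$ uniform on the complex unit circle and fresh samples $S_1,\dots,S_J$, define
$$\widehat Q=\operatorname{Re}\Big[\Big(\sum_{k=0}^Ja_k\tau^{-k}\Big)\prod_{i=1}^J\Big(\frac{I-S_i}2+\tau\frac{I+S_i}2\Big)\Big].\tag{6}$$
Applying $\widehat Q$ to a vector takes two real products per sample.

> **Algorithm 2.** Input: an integer $m\in[1,J]$.
> 1. Set $\beta=\rho^m$ and $Q=(1-2\beta T_m+\beta^2)/h$, a polynomial of degree $m-1$.
> 2. In the first round, compute $p_0=\widehat Qb$.
> 3. In each later round, take one step of (5) with $\hat Y_t=\widehat{T_m}$.

## 5 Convergence Analysis

Assumptions 1 and 2 hold throughout this section. The proofs are in the supplementary materials.

### 5.1 Convergence Rate of Algorithm 1

**Theorem 1.** With $u=e^{3\gamma J}-1$, Algorithm 1 satisfies
$$\mathbb E\|\hat v-v^*\|^2\le4\kappa^2e^{-N\sqrt{\gamma/\kappa}}+\frac{9\kappa^2R}{K}\min\Big\{e^{3\gamma N},\ \sum_{j=1}^Ru^j\mathcal G^{j-1}\Big\}.$$

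**Corollary 1.** With $\gamma=4\kappa\ell^2/N^2$, Algorithm 1 attains error $\epsilon$ using
$$N=O\Big(R+\sqrt\kappa\,\ell+\frac{\kappa\ell^2(1+\mathcal G)}R+\frac{\kappa^3\ell^2}{K\epsilon}\Big).$$
If $K\ge e^{4\ell}$, it does so using
$$N=O\Big(R+\sqrt\kappa\,\ell+\frac{\kappa\ell^2}{\ln K+R\ln(1+1/\mathcal G)}\Big).$$

On a long ring with uniform weights, $\mathcal G$ is of order $\sqrt R$. A different routing of the pairs removes this polynomial loss.

**Theorem 2.** Let the network be connected.

(a) With at most $2R$ products per sample, error $\epsilon$ is attainable using
$$N=O\Big(R+\sqrt\kappa\,\ell+\frac{\kappa\ell^2\ln^2(eR)}R+\frac{\kappa^3\ell^2}{K\epsilon}\Big).$$
If $\ln^2(eR)$ is replaced by $e^{O(\sqrt{\ln(eR)})}$, then $e^{O(\sqrt{\ln(eR)})}$ products per sample suffice.

(b) If the network is also regular and $K\ge e^{8\ell}$, then
$$N^*=O\Big(R+\sqrt\kappa\,\ell+\frac{\kappa\ell^2}{\ln K+R\ln\big(1+D/\ln^2(eR)\big)}\Big).$$

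**Remark 1.** Suppose the participants hold only independent unbiased estimates of $b$, with variance $\sigma^2$. By Lemma 1, the second term in Theorem 1 is then multiplied by at most $1+\sigma^2$, and a term $9\kappa^2\sigma^2/K$ is added.

### 5.2 Convergence Rate of Algorithm 2

**Theorem 3.** Let the network be regular, with weight $1/D$ on every edge and on the diagonal. Suppose that $\Lambda_0=\Lambda-6R\ln(2\kappa J)$ is positive. With $m=\lceil M(N,\Lambda_0)/R\rceil$, Algorithm 2 satisfies
$$\mathbb E\|\hat v-v^*\|^2\le3\kappa^4R^2\max\big\{\rho^{2M(N,\Lambda_0)},\ e^{-\Lambda_0},\ D/K\big\}.$$

### 5.3 Lower Bound and Optimality

**Theorem 4.** On every network,
$$\mathcal E\ge\frac{\kappa}{122}\,\rho^{2M(N,\Lambda)},\qquad N^*=\Omega\Big(R+\sqrt\kappa\,\ell+\frac{\kappa\ell^2}\Lambda+\frac{\kappa^3}{K\epsilon}\Big).$$

**Corollary 2.** On every connected network, up to powers of $\ell$ and $\ln K$,
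$$N^*=\tilde\Theta\Big(R+\sqrt\kappa+\frac\kappa R+\frac{\kappa^3}{K\epsilon}\Big).$$
Suppose also that $K\ge e^{8\ell}$. If the network is regular with $D\ge\ln^3(eR)$, or has bounded degree and $\mathcal G=O(1)$, then
$$N^*=\Theta\big(R+\sqrt\kappa\,\ell+\kappa\ell^2/\Lambda\big).$$

**Corollary 3.** Fix $c>0$. Consider any sequence of regular networks and parameters with
$$K/D\ge e^{(1+c)\ell},\qquad\ln\kappa=o(\ell),\qquad R\ln\kappa=o(\Lambda),\qquad\Lambda\le\sqrt\kappa\,\ell.$$
Then $N^*=(1+o(1))N_0$, where $N_0$ solves $2sM(N_0,\Lambda)=\ell$. In particular, if $\Lambda=o(\sqrt\kappa\,\ell)$, then
$$\boxed{N^*=(1+o(1))\,\frac{\kappa\,\ell^2}{16\,\big(\ln K+(R-1)\ln D\big)}.}$$

**Discussion.** Since $\Lambda\ge R\ln D$, the third condition holds whenever $\ln D/\ln\kappa\to\infty$. For fixed $\kappa$, any growing degree suffices. In the regime of Corollary 3, regular networks of equal size and degree have the same asymptotic complexity, whatever their spectral gaps.

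The value $N_0$ equals the noiseless Chebyshev length $\ell/(2s)$ exactly when $\Lambda\ge\ell\ln2/s$. Equivalently, full acceleration requires $4^{N_0}$ walks. Some lower bound on $K$ is unavoidable in these statements, since otherwise the sampling term $\kappa^3/(K\epsilon)$ dominates.

## 6 Examples

Take one exchange per sample, so that $N=R$. Let $\epsilon$ be small and $K\ge e^{8\ell}$. On a torus of fixed dimension $n$ with equal sides and uniform weights, the standard return estimate is $(W^{2r})_{kk}=O(r^{-n/2}+1/K)$. The results above give the following table.

| Network | Method | Samples per participant |
|---|---|---|
| Any | Local Neumann series | $O(\kappa\ell)$ |
| Ring | Algorithm 1 | $O((\kappa\ell^2)^{2/3})$ |
| Any connected network | Theorem 2 | $O(\sqrt\kappa\,\ell\ln(\kappa\ell))$ |
| Two-dimensional torus | Algorithm 1 | $O(\sqrt{\kappa\ln(\kappa\ell)}\,\ell)$ |
| Three-dimensional torus or expander | Algorithm 1 | $O(\sqrt\kappa\,\ell)$ |
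| Any | Lower bound | $\Omega(\sqrt\kappa\,\ell)$ |

## 7 Conclusions

Communication between neighbors restores Chebyshev acceleration for the stochastic Neumann series, up to logarithms, on every sufficiently large connected network. For regular networks in the regime of Corollary 3, the number of walks determines even the leading constant.

Two logarithmic gaps remain: a factor $\ln^2R$ on networks such as the ring, and a factor $\ell^2$ in the sampling term. The results concern the estimation of $v^*$ at a fixed point with i.i.d. data. They do not give a minimax rate for the outer optimization.

# Supplementary Materials

## A Proof

### A.1 Proof Sketch

**Theorems 1–3.** The output is an average over walks of the recursion run along a single walk. Noise contributes to the variance only when two independent walks meet. Each theorem balances the rarity of meetings against the amplification of noise.

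**Theorem 4.** In high dimension, an algorithm can only form products of samples that lie on a common walk. We count these products and bound the distance from $v^*$ to their span, one Chebyshev coefficient at a time.

### A.2 Proof of Theorem 1

#### A.2.1 Characterization of the Variance

For a fixed walk, run (5) without gossip, using the randomness of participant $k_r$ in round $r$. By linearity, $\hat v$ is the expectation of the resulting sum $\sum_tp_t$ over the Markov chain with transition matrix $W$ and uniform start.

Two independent walks *meet* in round $r$ if $k_r=k_r'$. With $g(r)=\max_k(W^{2r})_{kk}$, the Markov property gives
$$\Pr(\text{meet in rounds }r_1<\dots<r_j)\le\frac1K\prod_{i=1}^{j-1}g(r_{i+1}-r_i).\tag{7}$$

Put $Y=\mathbb E\hat Y_t$, $\Xi_t=2\beta(\hat Y_t-Y)$, $P_n=\beta^nU_n(Y)$ and $\Sigma_n=\sum_{t=0}^nP_t$. Along a walk,
$$p_t=P_tp_0+\sum_{i<t}P_{t-1-i}\,\Xi_i\,p_i.$$
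Iterating this identity over $n$ steps gives
$$\sum_{t=0}^np_t=\Sigma_np_0+\sum_{j\ge1}\ \sum_{t_1<\dots<t_j<n}\Sigma_{n-1-t_j}\,\Xi_{t_j}P_{t_j-t_{j-1}-1}\cdots\Xi_{t_1}P_{t_1}\,p_0.$$
Split $p_0$ into $\mathbb Ep_0$ and $p_0-\mathbb Ep_0$, and assign the latter to round one. Each term is now indexed by its set $F$ of centered factors. Let $\sigma_F^2$ be its second moment, which does not depend on the walk.

**Lemma 1.** For any law on walks that is independent of the samples, the walk average satisfies $\mathbb E\hat v=\Sigma_n\mathbb Ep_0$ and
$$\mathbb E\|\hat v-\mathbb E\hat v\|^2=\sum_{F\ne\emptyset}\sigma_F^2\,\Pr(\text{two independent walks meet in every round containing a factor of }F).$$

*Proof.* Terms with $F\ne\emptyset$ have mean zero. Expand the squared norm using two independent walks. The inner product of two terms has mean zero unless they use the same factors from the same participants. Indeed, it is otherwise linear in a centered factor independent of all the others. ∎

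#### A.2.2 Proof of Theorem 1

Let $\nu$ be an eigenvalue of $H$. The corresponding eigenvalue of $Y$ is $z=(1+\beta^2-\gamma\nu)/(2\beta)>0$. Since $(1-\beta)^2\le\gamma\nu/4$,
$$1-z=\frac{\gamma\nu-(1-\beta)^2}{2\beta}\ge\frac{3\gamma\nu}8,\qquad U_n(z)^2\le\frac1{1-z^2}\le\frac1{1-z}\le\frac3{\gamma\nu}.$$
Both $(1-z)|U_n(z)|$ and $(1-\beta)|U_n(z)|$ are therefore at most one. Hence
$$|U_{n+1}-\beta U_n|=|T_{n+1}+(z-\beta)U_n|\le2.$$
By (3), $\|I-\gamma H\Sigma_n\|\le2\beta^{n+1}$. Thus $\|\gamma\Sigma_n\|\le3\kappa$, and the squared bias is at most $4\kappa^2e^{-N\sqrt{\gamma/\kappa}}$.

Next, $\mathbb E\,\Xi_t^2\preceq\gamma^2\mathbb EH_\zeta^2\preceq\gamma^2H$. It follows that $\mathbb E\|\Xi_tP_nw\|^2\le3\gamma\|w\|^2$ for every fixed $w$, so $\sigma_F^2\le9\kappa^2(3\gamma)^{|F|}$.

Let $\mathsf C$ be the number of rounds in which two walks meet. Lemma 1 bounds the variance by
$$9\kappa^2\big(\mathbb E(1+3\gamma)^{J\mathsf C}-1\big)\le9\kappa^2\big(\mathbb E(1+u)^{\mathsf C}-1\big).$$
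The last bracket is at most $\Pr(\mathsf C\ge1)e^{3\gamma N}\le(R/K)e^{3\gamma N}$. It also equals $\sum_{j=1}^Ru^j\,\mathbb E\binom{\mathsf C}j$, and (7) gives $\mathbb E\binom{\mathsf C}j\le(R/K)\mathcal G^{j-1}$. ∎

#### A.2.3 Proof of Corollary 1

Take $N\ge2\sqrt\kappa\,\ell$, so that $\gamma\le1$. The squared bias is at most $4\epsilon e^{-\ell}\le\epsilon/2$.

For the first claim, take $N\ge48\kappa\ell^2(1+\mathcal G)/R$. Then $u\le6\gamma J$ and $u\mathcal G\le1/2$. The variance is at most $18\kappa^2Ru/K\le432\kappa^3\ell^2/(KN)$, which gives the claim.

For the second claim, take $N\ge96\kappa\ell^2/(\ln K+R\ln(1+1/\mathcal G))$. Then either $3\gamma N\le\frac14\ln K$ or $3\gamma J\le\frac14\ln(1+1/\mathcal G)$. In the latter case $u\mathcal G\le1/4$, and $u\le K^{1/4}$ because $\mathcal G\ge1/K$. In both cases the variance is at most $18\kappa^2RK^{-3/4}\le18\epsilon e^{-\ell}\le\epsilon/2$.

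Rounding $N$ up to a multiple of $R$ adds at most $R$. ∎

### A.3 Proof of Theorem 2

The preceding proofs use the walk only through (7) and $\mathcal G=\sum_{r\le R}g(r)\ge1/K$. We construct walks that meet less often.

#### A.3.1 Characterization of the Routing

Fix integers $B\ge2$ and $L\ge1$ with $B^L\ge R$. A token starts uniformly on $\mathbb Z_n$ and carries $L$ independent fair bits, numbered from zero. Bit $j$ is redrawn every $LB^j$ moves. At move $i$, the token advances by the value of bit $i\bmod L$. Over one full period, bit $j$ therefore contributes either $0$ or $B^j$.

**Lemma 2.** Given its positions so far, the token is at any specified site $r\le R$ moves later with probability at most $A(1/r+1/n)$. One may take $A=2^{L+1}LB^2$ in general, and $A=2L$ if $B=2$.

*Proof.* We may assume $r\ge A$. Bits whose periods lie entirely within the next $r$ moves are independent of the past. We select some of them and condition on all other randomness.

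For $B=2$, let $i$ be maximal with $L2^{i+1}\le r$. Select one full period of each bit $j\le i$. Their total contribution is uniform on $2^{i+1}>r/(2L)$ consecutive integers. Any residue modulo $n$ thus has probability at most $1/n+2L/r$.

In general, let $i$ be maximal with $2LB^{i+2}\le r$. Select $B^2$ full periods of each bit $j\le i$. They contribute $\sum_{j\le i}B^jX_j$, where the $X_j\sim\mathrm{Bin}(B^2,\frac12)$ are independent. This binomial law is unimodal with largest atom at most $1/B$, so each residue modulo $B$ has probability at most $2/B$.

Prescribing the sum fixes $X_0$ modulo $B$. Given $X_0$, it fixes $X_1$ modulo $B$, and so on. Each value of the sum therefore has probability at most $(2/B)^{i+1}\le A/r$. The sum lies in $[0,r]$, which contains at most $1+r/n$ integers of any residue modulo $n$. ∎

#### A.3.2 Proof of Theorem 2

We use the theorem of Karaganis (1968) in the following form: the vertices of a finite connected graph can be ordered cyclically so that consecutive vertices are at distance at most three.

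We form $n$ disjoint groups of $a$ participants, in cyclic order, such that members of equal or consecutive groups are within distance $17$.

- For (a), take singletons, so $n=K$ and $a=1$.
- For (b), choose a maximal set of centers at mutual distance at least three, and take their closed neighborhoods. Every vertex is within distance two of a center. Hence $n\ge K/D^2$, and joining centers at distance at most five gives a connected graph. Applying the theorem to that graph puts consecutive centers within distance $15$. Here $a=D$ and $na\ge\max\{D,K/D\}\ge\sqrt K$.

Compute only in rounds $1,18,35,\dots$, and use the other rounds to forward messages. This costs a factor of at most $17$ in $N$ and $R$. In each computing round, let the token choose the group, and choose a member of that group uniformly and independently.

The participant and the current bits together form a Markov chain. The walk average can therefore be computed by storing one probability-weighted pair $(p_t,p_{t-1})$ per state. This takes $2^L$ products per sample.

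By Lemma 2, (7) holds with $na$ in place of $K$ and with $g(r)=\frac Aa(\frac1r+\frac1n)$. Consequently
$$\frac1{na}\le\mathcal G\le\frac{A\ln(eR)}a+\frac{AR}{na}.$$

For (a), first choose $B=2$ and $L=\max\{1,\lceil\log_2R\rceil\}$. For the second statement, choose $L=\lceil\sqrt{\log_2(2R)}\rceil$ and $B=2^L$. Apply the first part of Corollary 1. The extra term $A\kappa\ell^2/K$ is absorbed in the sampling term, because $A=O(R)$ and $R\le\kappa^2/\epsilon$.

For (b), the first choice gives $\mathcal G=O(\ln^2(eR)/D+K^{-1/4})$. Since $D\le K$,
$$\ln(1+1/\mathcal G)=\Omega\big(\ln(1+D/\ln^2(eR))\big).$$
The second part of Corollary 1 applies, because $na\ge e^{4\ell}$. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Characterization of the Polynomial Estimator

**Lemma 3.** For $Q=\sum_{j=0}^Jc_jT_j$, the estimator (6) satisfies $\mathbb E\widehat Q=Q(S)$ and
$$\mathbb E\|\widehat Qw\|^2\le(J+1)^3\Big(\sum_j|c_j|\,e^{J\psi(j/J)/2}\Big)^2\|w\|^2.$$

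*Proof.* Given $\tau$, the product in (6) has mean $(\frac{I-S}2+\tau\frac{I+S}2)^J$. Integrating over $\tau$ proves unbiasedness.

Each factor is a normal matrix with eigenvalues on the segment from $1$ to $\tau$, so it is a contraction. Thus $\mathbb E\|\widehat Qw\|^2\le\|w\|^2\sum_ka_k^2$. By linearity, it remains to show that $|a_k|\le(J+1)e^{J\psi(j/J)/2}$ when $Q=T_j$.

For complex $t$, put $z=(t-1)/(t+1)=\cos(\vartheta+i\eta)$ with $\eta\ge0$. Then
$$|T_j(z)|\le e^{j\eta},\qquad\cosh\eta=\frac{|1+z|+|1-z|}2=\frac{1+|t|}{|1+t|}.$$
Since $\sup_{\eta\ge0}(a\eta-\ln\cosh\eta)=\psi(a)/2$ for $a\in[0,1]$,
$$\Big|\sum_ka_k\binom Jkt^k\Big|=|1+t|^J\,|T_j(z)|\le(1+|t|)^Je^{J\psi(j/J)/2}.$$
For $0<k<J$, Cauchy's estimate on $|t|=k/(J-k)$ gives
$$|a_k|\binom Jk\Big(\frac kJ\Big)^k\Big(1-\frac kJ\Big)^{J-k}\le e^{J\psi(j/J)/2}.$$
The factor multiplying $|a_k|$ is the largest atom of a binomial law, so it is at least $1/(J+1)$. For $k\in\{0,J\}$ we have $|a_k|=1$. ∎

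#### A.4.2 Proof of Theorem 3

By (2),
$$Q(\cos\vartheta)=\sqrt\kappa(1-\rho^2)\Big|\sum_{j<m}\rho^je^{ij\vartheta}\Big|^2.$$
So $Q$ has degree $m-1$, and its Chebyshev coefficients lie between zero and those of $1/h$. In particular $\|Q(S)\|\le\kappa$.

Here $Y=T_m(S)$ and $\|U_n(Y)\|\le n+1$. By (3), the bias of $\mathbb E\hat v=\Sigma_{R-1}Q(S)b$ is at most $3\kappa R\rho^{mR}$. Also
$$\sum_n\|P_n\|\le(1-\beta)^{-2}\le(1-\rho)^{-2}\le\kappa.$$
Hence $\|\Sigma_n\|\le\kappa$ and $\sum_n\|P_n\|^2\le\kappa^2$.

Put $A=\max\{1,\rho^{2m}e^{J\psi(m/J)}\}$. Convexity of $\psi$ gives $\rho^{2j}e^{J\psi(j/J)}\le A$ for $0\le j\le m$. Lemma 3 then yields
$$\mathbb E\|\Xi_tw\|^2\le4(J+1)^3A\|w\|^2,\qquad\mathbb E\|p_0\|^2\le4\kappa(J+1)^5A.$$
Let $X=4\kappa^2(J+1)^5A$, and sum $\sigma_F^2$ over the sets $F$ of size $j$. The terms starting from $\mathbb Ep_0$ contribute at most $\kappa^4X^j$. Those starting from $p_0-\mathbb Ep_0$ contribute at most $\kappa^2X^j$.

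The factors of $F$ lie in distinct rounds, and $g(r)\le1/D$. Lemma 1 and (7) therefore bound the variance by
$$2\kappa^4\sum_{j=1}^R\frac{X^j}{KD^{j-1}}\le2\kappa^4R\max\{D/K,\ X^Re^{-\Lambda}\}.$$

By convexity, rounding $m$ up increases $J\psi(m/J)$ by at most $J(\psi(1)-\psi(1-1/J))\le\ln(2eJ)$. Thus $J\psi(m/J)\le\Lambda_0/R+\ln(2eJ)$, and
$$X\le(2\kappa J)^6\max\{1,\rho^{2m}e^{\Lambda_0/R}\}.$$
This gives $X^Re^{-\Lambda}\le\max\{e^{-\Lambda_0},\rho^{2mR}\}$. Add the squared bias and use $mR\ge M(N,\Lambda_0)$. ∎

### A.5 Proof of Theorem 4

Write $i\prec i'$ if the response to call $i$ can reach the participant making call $i'$ before that call. This is a partial order on the $KN$ calls. Every chain lies on a walk and occupies distinct time slots. Hence the number $\chi_j$ of chains of size $j$ satisfies
$$\chi_j\le e^\Lambda\binom Nj.\tag{8}$$

#### A.5.1 Characterization of Arbitrary Algorithms

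**Lemma 4.** Assign to the calls i.i.d. symmetric $d_0\times d_0$ matrices $A_i$ with $\|A_i\|\le1$ and mean $\bar A$. Let $b_0$ be a unit vector. Let $\mathcal K$ be the span of the vectors $A_{i_j}\cdots A_{i_1}b_0$ over all chains $i_1\prec\dots\prec i_j$, including the empty chain. Then
$$\mathcal E\ge\mathbb E\operatorname{dist}^2\big(h(\bar A)^{-1}b_0,\ \mathcal K\big).$$

*Proof.* Fix an algorithm and $\delta\in(0,1/3)$. We let the dimension $d$ tend to infinity with all other parameters fixed.

*The instance.* Let $O:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. Let the $Z_i$ be independent Gaussian orthogonal ensemble matrices, with variance $1/d$ off the diagonal and $2/d$ on it. Set
$$b=Ob_0,\qquad S_i=(1-3\delta)OA_iO^\top+\delta Z_i\mathbf 1\{\|Z_i\|\le3\}.$$
For each $O$ this is an admissible instance. Its solution is $v^*=Ov_\delta$, where $v_\delta=h((1-3\delta)\bar A)^{-1}b_0$.

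Since $\|Z_i\|\to2$ in probability, dropping the indicators changes the law of the experiment by $o(1)$ in total variation. Call the resulting law $\mathbb P$. By linearity, we may assume that call $i$ returns $S_iV_i$, where $V_i$ has $q$ orthonormal columns.

*A reference law.* Let $\mathcal K_i$ be defined like $\mathcal K$, using only the calls that precede $i$. Let $\Pi_i$ be the projection onto $\mathcal K_i+A_i\mathcal K_i$. Define the law $\mathbb Q$ by replacing each $A_i$ in the responses with $\Pi_iA_i\Pi_i$. These two matrices agree on $\mathcal K_i$.

If $i'\prec i$, the range of $\Pi_{i'}$ lies in $\mathcal K_i$. By induction, under $\mathbb Q$ the query $V_i$ is determined by the algorithm's random seed, the matrices $A$ and $Z$, and the restriction of $O$ to $\mathcal K_i$. Given these, for a unit vector $w\perp\mathcal K_i$, the vector $Ow$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Therefore
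$$\xi_i=\sqrt d\,\big\|\operatorname{proj}_{\mathcal K_i^\perp}O^\top V_i\big\|_F$$
has bounded second moment under $\mathbb Q$. The same holds for the analogous variable $\xi$ formed from $\mathcal K$ and $\hat v/\|\hat v\|$, with $\xi=0$ if $\hat v=0$.

*Transfer to $\mathbb P$.* Number the calls consistently with $\prec$. Let $\mathcal F_i$ be generated by the seed, $O$, all matrices $A$, and the first $i$ responses. Let $\mathcal L_i$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ on $\mathcal F_i$, so $\mathcal L_0=1$. We show by induction that each $\mathcal L_i$ is bounded in $\mathbb P$-probability as $d\to\infty$.

For every event $E\in\mathcal F_{i-1}$ and every $c>0$,
$$\mathbb P(E)\le\mathbb P(\mathcal L_{i-1}>c)+c\,\mathbb Q(E).\tag{9}$$
The induction hypothesis thus implies that $\xi_i$ is bounded in $\mathbb P$-probability.

Given $\mathcal F_{i-1}$, response $i$ is Gaussian under both laws, with the same covariance. Both Gaussians are supported on the space $\{B:V_i^\top B\text{ is symmetric}\}$. On this space the covariance is at least $\delta^2/d$ times the identity, as one sees by rotating $V_i$ to the first $q$ coordinate vectors. The two means differ by at most $2\xi_i/\sqrt d$ in Frobenius norm.

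Under $\mathbb P$, the increment $\ln(\mathcal L_i/\mathcal L_{i-1})$ is therefore conditionally $\mathcal N(a^2/2,a^2)$ with $0\le a\le2\xi_i/\delta$. This completes the induction. Applying (9) after the last call shows that $\xi$ is also bounded in $\mathbb P$-probability.

*Conclusion.* If $\|\hat v\|\le2\kappa$, projecting $O^\top(\hat v-v^*)$ onto $\mathcal K^\perp$ gives
$$\|\hat v-v^*\|\ge\operatorname{dist}(v_\delta,\mathcal K)-2\kappa\xi/\sqrt d.$$
Otherwise the error exceeds $\kappa\ge\operatorname{dist}(v_\delta,\mathcal K)$. Hence
$$\liminf_{d\to\infty}\mathbb E\min\{\kappa^2,\|\hat v-v^*\|^2\}\ge\mathbb E\operatorname{dist}^2(v_\delta,\mathcal K).$$
This loss is bounded, so restoring the indicators does not affect the limit. Finally let $\delta\to0$. ∎

#### A.5.2 Characterization of the Hard Instance

Let $z=\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$. Given $z$, attach to the calls independent signs $\omega_i$ with mean $z$. For a chain $C$, write $\omega_C=\prod_{i\in C}\omega_i$.

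Take $d_0$ independent copies $(z^{(l)},\omega^{(l)})$. Conditionally on the $z^{(l)}$, apply Lemma 4 with $A_i=\operatorname{diag}(\omega_i^{(1)},\dots,\omega_i^{(d_0)})$ and $b_0=\mathbf 1/\sqrt{d_0}$. The squared distance in that lemma is
$$\min_c\frac1{d_0}\sum_l\Big(\frac1{h(z^{(l)})}-\sum_Cc_C\,\omega_C^{(l)}\Big)^2.$$
Every sign pattern has positive probability, so the population Gram matrix of the $\omega_C$ is nonsingular. Letting $d_0\to\infty$, the law of large numbers and Fatou's lemma give
$$\mathcal E\ge\min_{\phi\in\operatorname{span}\{\omega_C\}}\mathbb E\big(\phi-1/h(z)\big)^2.\tag{10}$$

**Lemma 5.** For $1\le m\le N$, put
$$V_m=\sum_{j=1}^m\binom mj\binom{m+j-1}j\frac1{\chi_j}.$$
Then $\mathcal E\ge2\kappa\rho^{2m}V_m/(1+V_m)$. For $m>N$, we have $\mathcal E\ge2\kappa\rho^{2m}$.

*Proof.* Subsets of chains are chains. Any $\phi$ in (10) can therefore be expanded as
$$\phi=\sum_C\phi_C(z)\prod_{i\in C}(\omega_i-z).$$
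The polynomial $G(z)=\mathbb E[\phi\mid z]$ has degree at most $N$. Substituting a common value for all $\omega_i$ shows that $G^{(j)}(z)/j!=\sum_{|C|=j}\phi_C(z)$. Orthogonality and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(\phi\mid z)=\sum_{C\ne\emptyset}\phi_C(z)^2(1-z^2)^{|C|}\ge\sum_{j=1}^N\frac{(1-z^2)^j\,G^{(j)}(z)^2}{j!^2\,\chi_j}.$$

Differentiating the Chebyshev equation $j$ times yields
$$\big((1-z^2)^{j+1/2}T_m^{(j+1)}\big)'=-(m^2-j^2)(1-z^2)^{j-1/2}T_m^{(j)}.$$
For $m,m'\ge1$, repeated integration by parts then gives
$$\mathbb E\big[(1-z^2)^jT_m^{(j)}T_{m'}^{(j)}\big]=\frac{\mathbf 1\{m=m'\}}2\prod_{i=0}^{j-1}(m^2-i^2).$$
The last product equals $j!^2\binom mj\binom{m+j-1}j$.

Write $G=\sum_mg_mT_m$, with $g_m=0$ for $m>N$. The bias–variance decomposition and (2) give
$$\mathbb E\big(\phi-1/h(z)\big)^2\ge\frac12\sum_{m\ge1}\big(g_m-2\sqrt\kappa\rho^m\big)^2+\frac12\sum_{m=1}^NV_m\,g_m^2.$$
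Keep the terms of one index $m$. If $m\le N$, minimize over $g_m$. ∎

#### A.5.3 Proof of Theorem 4

For $m\le N$, the Chu–Vandermonde identity gives
$$\sum_{j=0}^m\frac{\binom mj\binom{m+j-1}j}{\binom Nj}={}_2F_1(-m,m;-N;1)=\prod_{i=0}^{m-1}\frac{N+i+1}{N-i}\ge e^{N\psi((m-1)/N)}.$$
The inequality holds because $\psi'(a)=\ln\frac{1+a}{1-a}$ is increasing.

Take $m=\lceil M(N,\Lambda)\rceil+1$. If $m\le N$, then $N\psi(M/N)=\Lambda$, and (8) gives $V_m\ge1-e^{-\Lambda}\ge1/2$. Whether or not $m\le N$, Lemma 5 yields $\mathcal E\ge\frac23\kappa\rho^{2M+4}$. Since $\rho\ge1/3$, this proves the first claim.

If $\mathcal E\le\epsilon$, it follows that $2sM\ge\ln(\kappa/(122\epsilon))\ge\ell/11$. As $s\le2.2/\sqrt\kappa$, inequality (4) gives $N=\Omega(\sqrt\kappa\,\ell+\kappa\ell^2/\Lambda)$. The bound $N\ge R$ is immediate.

The sampling term follows from a standard two-point argument. Take $b=1$ in dimension one. Let $H_\zeta=1$ with probability $p$, and let $H_\zeta=1/\kappa$ otherwise. Compare $p=1/\kappa$ with $p=(1+\eta)/\kappa$, where $\eta^2=\min\{1,\kappa/(4KN)\}$.

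The two solutions differ by at least $\eta\kappa/8$. The Kullback–Leibler divergence between the laws of all samples is at most $4KN\eta^2/(3\kappa)\le1/3$. Their total variation distance is therefore below $1/2$, and Le Cam's inequality gives $\mathcal E\ge\eta^2\kappa^2/1024$. Since $\epsilon<\kappa^2/1024$, error $\epsilon$ requires $N\ge\kappa^3/(4096K\epsilon)$. ∎

### A.6 Proof of Corollaries 2 and 3

The first claim of Corollary 2 follows from Theorems 2(a) and 4, using $\Lambda\le R\ln K$ and $\ln R\le\ell$. If $D\ge\ln^3(eR)$, then $\ln(1+D/\ln^2(eR))\ge\frac13\ln D$, so Theorem 2(b) matches Theorem 4. For bounded degree, $\Lambda=O(\ln K+R)$, so Corollary 1 matches Theorem 4 when $\mathcal G=O(1)$.

For Corollary 3, fix $\eta\in(0,1)$. If $N\le(1-\eta)N_0$, the monotonicity stated after (4) gives $2sM(N,\Lambda)\le\sqrt{1-\eta}\,\ell$. Since $\ln\kappa=o(\ell)$, Theorem 4 eventually gives $\mathcal E>\epsilon$.

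For the upper bound, let $N$ be the least multiple of $R$ that is at least $(1+\eta)N_0$. By (4) and $\Lambda\ge\ell$, we have $N_0=\Omega(\sqrt\kappa\,\ell)$ and $N_0=O(\kappa\Lambda)$. The hypotheses give $R=o(\Lambda)=o(N_0)$, so $N=(1+\eta+o(1))N_0$. They also give $\ln R=o(\ell)$ and
$$R\ln(2\kappa J)=O\big(R\ln\kappa+R\ln(\Lambda/R)\big)=o(\Lambda).$$
Hence $\Lambda_0=(1-o(1))\Lambda$, and the same monotonicity gives
$$2sM(N,\Lambda_0)\ge\big(\sqrt{1+\eta}-o(1)\big)\ell.$$
All three terms of the maximum in Theorem 3 are then eventually at most $e^{-(1+c')\ell}$, for some fixed $c'>0$. The prefactor is $e^{o(\ell)}$, so the error is eventually at most $\epsilon$. As $\eta$ is arbitrary, $N^*=(1+o(1))N_0$.

Finally, suppose $\Lambda=o(\sqrt\kappa\,\ell)$. Then $\kappa\to\infty$ and $\Lambda/N_0\to0$, so $s\sim2/\sqrt\kappa$ and $M(N_0,\Lambda)\sim\sqrt{N_0\Lambda}$. The equation $2sM(N_0,\Lambda)=\ell$ gives $N_0\sim\kappa\ell^2/(16\Lambda)$. ∎
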